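\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wz}{\mathcal{W}_2^2}
\newcommand{\We}{\mathcal{W}_{2,\varepsilon}^2}

\begin{document}
\title{The Coverage Regret of Entropic Optimal Transport\\ Does Not Grow with the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much coverage is lost when $N$ agents of equal mass minimize an entropy-regularized quadratic transport cost instead of the Wasserstein cost. The known bound on the gap between the two costs allows a loss of $\eps\log N$, where $\eps$ is the regularization parameter. For every target on $\R^d$ with finite second moment, we show that the gap is nearly the same at all good configurations. It equals an explicit constant, up to $O(d\eps)$ and a term that is logarithmic in the suboptimality of the configuration and whose coefficients are sharp. As a consequence, the worst-case loss of a global entropic minimizer is of order $\eps\min\{d,\log N\}$ for $N\ge2$. On the line we obtain the sharp bound $\eps/2$, for every local minimizer and every collision-free stationary point. With unequal masses, the loss can be of order $\eps\log N$ even on the line.
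\end{abstract}

\begin{IEEEkeywords}
Coverage control, Entropic regularization, Optimal transport, Quantization, Swarm robotics
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{eploying} a team of agents according to a prescribed density is the basic task of coverage control~\cite{cortes}. When all agents must serve equal shares of the density, a natural objective is the Wasserstein distance from their empirical measure to the target~\cite{inoue,merigot}. Napolitano and di Bernardo~\cite{source} recently replaced this objective by its entropic regularization, and obtained a smooth controller that tracks stationary points of the regularized cost. They bound the gap between the two costs by $\eps\log N$, a value that their experiments attain for small $\eps$. A large gap, however, need not misplace the agents, because only its \emph{variation} across configurations can move a minimizer. We therefore study the \emph{regret}, the excess Wasserstein cost of the configuration that the regularized problem selects, and ask whether it grows with the size of the team.

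The gap itself is well studied in optimal transport (OT). Block approximation~\cite{cdps} and quantization give bounds of order $d\eps\log(1/\eps)$, with constants that depend on the size or the moments of the marginals~\cite{genevay,eckstein}. Sharp rates and expansions as $\eps\to0$ are known for fixed marginals under regularity assumptions~\cite{cpt,malamut,cardoso}, including the semi-discrete case~\cite{altschuler}. Used to compare minimizers, the uniform bounds leave a factor $\log N$ or $\log(1/\eps)$, while the expansions are not uniform in $N$ and in the target. Softened quantizers also appear in deterministic annealing~\cite{rose} and in~\cite{lakshmanan}. For a reproduction law with arbitrarily many atoms and free masses, the splitting criterion of~\cite{rose} limits the distortion to $d\eps/2$. That argument is unavailable for $N$ indivisible agents, whose cells may be much wider than $\sqrt\eps$. To our knowledge, no regret bound that is free of both logarithms and valid for general targets was known.

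We make three contributions, for quadratic cost and targets with finite second moment: (i) for equal masses, we determine the gap at every configuration up to an error that does not involve $N$, with sharp logarithmic terms, and deduce that the worst-case regret of global minimizers is of order $\eps\min\{d,\log N\}$; (ii) on the line, we prove the sharp bound $\eps/2$ for local minimizers and for the collision-free stationary points tracked in~\cite{source}; and (iii) we show that for unequal masses the factor $\log N$ cannot be removed. The main new tool is a structural property of nearly optimal equal-mass partitions, proved by two exchange arguments.

\section{Mathematical Preliminaries}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We write $H$ for entropy and $I$ for mutual information~\cite{cover}. For an event $A$ and discrete variables $U,V$, we let $H_A(U|V)$ be $\Pb(A)$ times the conditional entropy computed under $\Pb(\cdot|A)$. The letter $C$ denotes universal constants, which may change from line to line.

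\subsection{Assignments and Transport Costs}
Let $\bar\mu$ be a probability measure on $\R^d$ with finite second moment. An \emph{assignment} is a random pair $(\bX,J)$ with $\bX\sim\bar\mu$ and $J$ uniform on $\{1,\dots,N\}$. Its weights are $\Pi_j(\mathbf x)=\Pb(J=j|\bX=\mathbf x)$. The cost of a configuration $\bp=(\bp_1,\dots,\bp_N)$ in~\cite{source} is
\begin{equation}\label{eq:cost}
\We(\bp)=\min_{(\bX,J)}\Big\{\tfrac12\E\|\bX-\bp_J\|^2+\eps I(\bX;J)\Big\},
\end{equation}
and $\Wz(\bp)$ is the case $\eps=0$. For $\eps>0$, the optimal weights have the softmax form~\cite{peyre}
\begin{equation}\label{eq:softmax}
\Pi_j(\mathbf x)\propto\exp\big((\phi_j-\tfrac12\|\mathbf x-\bp_j\|^2)/\eps\big).
\end{equation}
An assignment has barycenters $\bb_j=\E[\bX|J=j]$ and distortion $D(J)=\frac12\E\|\bX-\bb_J\|^2$, and
\begin{equation}\label{eq:pyth}
\tfrac12\E\|\bX-\bp_J\|^2=D(J)+\tfrac12\E\|\bp_J-\bb_J\|^2 .
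\end{equation}
A configuration is \emph{stationary} if $\bp_j=\bb_j$ for all $j$ under the weights~\eqref{eq:softmax}. These are the first-order conditions of~\cite{source}.

\subsection{Entropy of Lattice Cells}
For $r>0$, let $Q_r(\mathbf x)$ be the half-open cube of the lattice $(r/\sqrt d)\mathbb Z^d$ that contains $\mathbf x$. Its diameter is $r$. We use a standard maximum-entropy estimate.

\begin{lemma}[Cell entropy]\label{lem:cell}
Let $V$ be discrete and $\mathbf y(V)$ a function of it. If $\E[\|\bY-\mathbf y(V)\|\one_A]\le\kappa r$, then
\[
H_A(Q_r(\bY)|V)\le d\log(1+\kappa)+3d .
\]
\end{lemma}
\begin{proof}
Suppose first that $\Pb(A)=1$, and put $a=1+\kappa$. The difference $\mathbf k\in\mathbb Z^d$ between the indices of $Q_r(\bY)$ and $Q_r(\mathbf y(V))$ satisfies $\E\|\mathbf k\|_1\le da$. Comparison with the law proportional to $e^{-\|\mathbf k\|_1/a}$ gives $H(\mathbf k)\le d+d\log(1+2a)\le d\log a+3d$. In general, condition on $A$ and use that $t\log(1+\kappa/t)$ increases with $t=\Pb(A)$.
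\end{proof}

\section{Modeling and Problem Statement}
As in~\cite{source}, $N$ agents of mass $1/N$ cover a target $\bar\mu$, with $\eps>0$. We require neither a density nor a bounded domain. The target may vary in time; our constants do not depend on it, so we fix an instant. Let $D^\star=\inf_{\bp}\Wz(\bp)$, which by~\eqref{eq:pyth} is also the infimum of $D(J)$. Define
\[
R(\bp)=\Wz(\bp)-D^\star,\qquad R_\eps(\bp)=\We(\bp)-\inf\We .
\]
The regret $R$ measures the coverage that is actually lost, whereas the regularized design only acts on $R_\eps$. Since $0\le I(\bX;J)\le\log N$,
\begin{equation}\label{eq:old}
0\le\We(\bp)-\Wz(\bp)\le\eps\log N,
\end{equation}
which is~\cite[Proposition~1]{source}. Hence $R\le R_\eps+\eps\log N$. Our aim is to replace $\eps\log N$ by a quantity that is independent of $N$ and $\bar\mu$.

The relevant feature of the target turns out to be
\[
\Lambda(r)=\E\log\min\Big\{N,\frac1{\bar\mu(Q_r(\bX))}\Big\},
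\]
the entropy at resolution $r$, capped pointwise at $\log N$. We write $r_\eps=\sqrt{d\eps}$ and $\Lambda_\eps=\Lambda(r_\eps)$, which corresponds to cubes of side $\sqrt\eps$.

\section{Entropic Coverage Regret}
We begin with a property of the unregularized problem. In an assignment that is optimal up to $r^2$, mass either travels a distance $O(r)$ on average, or its agent is almost determined by its location at resolution $r$.

\begin{proposition}[Structure of good assignments]\label{prop:structure}
Let $r>0$ and $D(J)\le D^\star+r^2$. There is an event $G$, determined by $(\bX,J)$, such that
\[
\E\big[\|\bX-\bb_J\|\one_{G^c}\big]\le19r,\qquad H_G(J|Q_r(\bX))\le Cd .
\]
\end{proposition}
\begin{proof}
Fix a $\frac14$-net $\mathbf u_1,\dots,\mathbf u_m$ of the unit sphere with $m\le9^d$. Partition $\R^d$ into $m$ cones by sending each direction to a net point within $\frac14$ of it. If $\bv,\bv'$ lie in cone $\ell$, then $\bv\cdot\mathbf u_\ell\ge\frac12\|\bv\|$ and $\bv\cdot\bv'\ge\frac78\|\bv\|\|\bv'\|$. Put $K=2m$ and $\sigma_j=\E[\|\bX-\bb_j\|\,|\,J=j]$.

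\emph{Step 1: wide cells are rarely crowded.} Call a set $S$ of $K$ labels \emph{crowded} if $\|\bb_i-\bb_j\|\le\frac19\min_{k\in S}\sigma_k$ for all $i,j\in S$. For such a set, let $\E_S$ be the expectation given $J\in S$, let $\bc=\E_S\bX$, and let $\sigma_S=\E_S\sigma_J$. Then
\[
\|\bb_j-\bc\|\le\tfrac19\sigma_S\quad(j\in S),\qquad \E_S\|\bX-\bc\|\ge\tfrac89\sigma_S .
\]
We reassign the mass of $S$. Let $w_\ell$ be the probability, given $J\in S$, of the event $B_\ell$ that $\bX-\bc$ lies in cone $\ell$. Reserve $n_\ell=\lceil Kw_\ell/2\rceil$ labels of $S$ for this cone, which is possible because $\sum_\ell n_\ell\le K/2+m=K$. Toss a fair coin. On heads, choose $J'$ uniformly among the labels reserved for the cone of $\bX-\bc$. Each label receives conditional mass at most $1/K$ in this way. On tails, choose $J'$ independently of $\bX$, with the probabilities that make $J'$ uniform on $S$ overall. The mass assigned on tails has mean $\bc$, so the new barycenters satisfy
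\begin{align*}
\E_S\|\bb'_{J'}-\bc\|&=\tfrac12\sum_\ell\big\|\E_S[(\bX-\bc)\one_{B_\ell}]\big\|\\
&\ge\tfrac14\E_S\|\bX-\bc\|\ge\tfrac29\sigma_S .
\end{align*}
Since $\E_S\|\bX-\bb_J\|^2=\E_S\|\bX-\bc\|^2-\E_S\|\bb_J-\bc\|^2$, and likewise for $J'$, the distortion decreases by at least
\[
\frac{K}{2N}\Big(\frac4{81}-\frac1{81}\Big)\sigma_S^2=\frac KN\,\frac{\sigma_S^2}{54}.
\]
Take a maximal family of disjoint crowded sets, with union $\mathcal C$, and reassign all of them. The total decrease is at most $r^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:crowded}
\E\big[\|\bX-\bb_J\|\one_{J\in\mathcal C}\big]=\sum_S\frac KN\sigma_S\le8r .
\end{equation}
A ball $\mathcal B$ of radius $t$ can be covered by $(1+36t/s)^d$ balls of radius $s/18$. By maximality of the family, for all $s>0$,
\begin{equation}\label{eq:packing}
\#\{j\notin\mathcal C:\ \sigma_j\ge s,\ \bb_j\in\mathcal B\}\le K(1+36t/s)^d .
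\end{equation}

\emph{Step 2: each direction has a single scale.} Let $Q=Q_r(\bX)$ have center $\bZ$, so that $\|\bX-\bZ\|\le r/2$. Put $\xi=\|\bb_J-\bZ\|$ and $A=\{\xi\ge2r\}$. On $A$, let the type $T$ consist of $Q$ and the cone of $\bb_J-\bZ$. Off $A$, let $T=*$.

Take copies $(\bX_1,J_1)$ and $(\bX_2,J_2)$ of $(\bX,J)$ that have the same type $T$ and are independent given $T$. Denote their values of $\xi$ by $\xi_1,\xi_2$. Given both copies, draw $\bX_3$ from the law of $\bX$ conditional on $J=J_2$. The pairs $(\bX_1,J_1)$ and $(\bX_3,J_2)$ each have the law of $(\bX,J)$. Exchange their labels on the event
\[
F=\{T\ne*,\ \xi_1\ge4\xi_2\},
\]
and then select one of the two pairs with a fair coin. The result is an assignment. With the agents kept at $\bb$, its transport cost is smaller than $D(J)$ by
\[
\tfrac12\E\big[\one_F\,(\bb_{J_2}-\bX_1)\cdot(\bb_{J_1}-\bb_{J_2})\big],
\]
because $\bX_3$ has conditional mean $\bb_{J_2}$. This decrease is at most $r^2$. On $F$, the vectors $\bb_{J_1}-\bZ$ and $\bb_{J_2}-\bZ$ lie in the same cone, so the inner product is at least
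\[
\tfrac78\xi_1\xi_2-\xi_2^2-\tfrac r2(\xi_1+\xi_2)\ge\tfrac58\xi_1(\xi_2-r)\ge\tfrac58r\xi_1 .
\]
Thus $\E[\xi_1\one_F]\le\frac{16}5r$.

On $A$, let $\xi^*$ be a median of $\xi$ given $T$. The event $F$ occurs when $\xi_1\ge4\xi^*$ and $\xi_2\le\xi^*$, and also when $\xi_2\le\xi^*/4$ and $\xi_1\ge\xi^*$. By conditional independence,
\begin{align*}
\E[\xi\one_{A\cap\{\xi\ge4\xi^*\}}]&\le2\,\E[\xi_1\one_F],\\
\E[\xi\one_{A\cap\{\xi\le\xi^*/4\}}]&\le\tfrac12\E[\xi_1\one_F].
\end{align*}
These two terms add up to at most $8r$. Define
\[
G=A\cap\{\xi^*/4<\xi<4\xi^*\}\cap\{J\notin\mathcal C\}.
\]
Using~\eqref{eq:crowded} and $\|\bX-\bb_J\|\le\xi+r/2$, we obtain the first claim, since $8r+8r+2r+r/2\le19r$.

\emph{Step 3: counting.} On $G$ we have $\|\bX-\bb_J\|\ge\frac34\xi>\frac3{16}\xi^*$. In particular $\sigma_J>0$ almost surely on $G$, and the positive integer $k=\lceil\xi^*/\sigma_J\rceil$ satisfies $\E[k\one_G]\le1+\frac{16}3<7$. Given $T$ and $k$, the barycenter $\bb_J$ lies within $4\xi^*$ of $\bZ$, and $\sigma_J\ge\xi^*/k$. By~\eqref{eq:packing}, the label $J$ then has at most $K(145k)^d$ possible values. Comparison with the law $2^{-k}$ gives $H_G(k)\le7\log2$. Therefore
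\begin{multline*}
H_G(J|Q)\le\log m+7\log2+\log K\\+d\,\E[\one_G\log(145k)]\le Cd .\qedhere
\end{multline*}
\end{proof}

We can now evaluate the gap. The upper bound uses block approximation~\cite{cdps} in the coordinates of Minty~\cite{minty}, which were used for entropic OT in~\cite{cpt,malamut}.

\begin{theorem}[Gap law]\label{thm:gap}
There is a universal constant $C$ such that, for all $d$, $N$, $\eps>0$, $\bar\mu$ with finite second moment, and $\bp$,
\begin{multline*}
-\frac12\log\Big(1+\frac{R(\bp)}{d\eps}\Big)-C\le\frac{\We(\bp)-\Wz(\bp)-\eps\Lambda_\eps}{d\eps}\\
\le\frac14\log\Big(1+\frac{R(\bp)}{d\eps}\Big)+C .
\end{multline*}
\end{theorem}
\begin{proof}
For any assignment and $Q=Q_r(\bX)$, write $P(Q)$ and $P(Q,J)$ for the probabilities of the realized values. As $J$ is uniform,
\begin{equation}\label{eq:identity}
\Lambda(r)-I(Q;J)=\E\log\frac{\min\{P(Q),1/N\}}{P(Q,J)}\ge0 .
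\end{equation}

\emph{Lower bound.} Consider an assignment with $\frac12\E\|\bX-\bp_J\|^2=D^\star+\Delta$, so that $\Delta\ge R(\bp)$. Put $r^2=\Delta+d\eps$, and take $G$ from Proposition~\ref{prop:structure}. On $G$, the ratio in~\eqref{eq:identity} is at most
\[
\frac1{P(J|Q)}\le\frac1{P(J|Q,G)\,P(G|Q)} .
\]
Since $t\log(1/t)\le1/e$, the contribution of $G$ is at most $H_G(J|Q)+1/e$. In the same way, $G^c$ contributes at most $H_{G^c}(Q|J)+1/e$. The first entropy is at most $Cd$ by Proposition~\ref{prop:structure}, and so is the second by Lemma~\ref{lem:cell} with $\mathbf y(J)=\bb_J$. Hence $I(\bX;J)\ge I(Q;J)\ge\Lambda(r)-Cd$.

To change the resolution, let $Q'=Q_{r_\eps}(\bX)$. Then
\[
\min\Big\{N,\frac1{P(Q')}\Big\}\le\frac{P(Q)}{P(Q,Q')}\min\Big\{N,\frac1{P(Q)}\Big\},
\]
so $\Lambda_\eps\le\Lambda(r)+H(Q'|Q)\le\Lambda(r)+d\log(r/r_\eps)+4d$ by Lemma~\ref{lem:cell}. We conclude that
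\begin{equation}\label{eq:info}
I(\bX;J)\ge\Lambda_\eps-\frac d2\log\Big(1+\frac\Delta{d\eps}\Big)-Cd .
\end{equation}
Insert this in~\eqref{eq:cost}. The function $\Delta-\frac{d\eps}2\log(1+\Delta/(d\eps))$ is increasing and $\Delta\ge R(\bp)$, which proves the lower bound.

\emph{Upper bound.} Let $(\bX,J)$ attain $\Wz(\bp)$, put $r^2=R(\bp)+d\eps$, and take $G$ from Proposition~\ref{prop:structure}. By~\eqref{eq:pyth}, $\E\|\bp_J-\bb_J\|^2\le2r^2$, so $\E[\|\bX-\bp_J\|\one_{G^c}]\le21r$. Set
\[
\lambda=\sqrt{r/r_\eps}\ge1,\qquad\bY=\lambda\bX+\bp_J/\lambda .
\]
Let $U=(1,J)$ on $G$ and $U=(0,Q_{r_\eps}(\bY))$ on $G^c$. Draw $J'$ from the law of $J$ given $U$, independently of $\bX$ given $U$. Then $(\bX,J')$ is an assignment, whose transport cost exceeds $\Wz(\bp)$ by
\[
\E\big[(\bX-\E[\bX|U])\cdot(\bp_J-\E[\bp_J|U])\big].
\]
The integrand vanishes on $G$. On $G^c$, the inequality $\bv\cdot\bv'\le\frac14\|\lambda\bv+\bv'/\lambda\|^2$ bounds it by $\frac14\|\bY-\E[\bY|U]\|^2\le d\eps/4$.

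Let $Q'=Q_{r_\eps}(\bX)$ have center $\bZ'$. By the chain rule, \eqref{eq:identity} and data processing,
\begin{align*}
I(\bX;J')&=I(Q';J')+I(\bX;J'|Q')\le\Lambda_\eps+H(U|Q')\\
&\le\Lambda_\eps+\log2+H_G(J|Q')+H_{G^c}(Q_{r_\eps}(\bY)|Q').
\end{align*}
Here $H_G(J|Q')\le H_G(J|Q_r(\bX))+H_G(Q_r(\bX)|Q')\le Cd$, because $r\ge r_\eps$. Moreover,
\[
\bY-(\lambda+\lambda^{-1})\bZ'=(\lambda+\lambda^{-1})(\bX-\bZ')+(\bp_J-\bX)/\lambda .
\]
The expected norm of this vector on $G^c$ is at most $\lambda r_\eps+21r/\lambda=22\lambda r_\eps$. Lemma~\ref{lem:cell} therefore bounds the last entropy by $d\log\lambda+Cd$. Finally, $\log\lambda=\frac14\log(1+R(\bp)/(d\eps))$.
\end{proof}

The term $\eps\Lambda_\eps$ can be as large as $\eps\log N$. It does not depend on $\bp$, however, so it cancels when configurations are compared.

\begin{corollary}[Regret bound]\label{cor:regret}
For every configuration,
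\begin{align*}
R&\le R_\eps+\tfrac{d\eps}2\log\big(1+\tfrac{R_\eps}{d\eps}\big)+Cd\eps,\\
R_\eps&\le R+\tfrac{d\eps}4\log\big(1+\tfrac R{d\eps}\big)+Cd\eps .
\end{align*}
In particular, every global minimizer of $\We$ satisfies
\[
R\le\eps\min\{Cd,\log N\}.
\]
\end{corollary}
\begin{proof}
Put $x=R/(d\eps)$ and $y=R_\eps/(d\eps)$, and let $C$ be the constant of Theorem~\ref{thm:gap}. Taking infima in that theorem gives
\begin{equation}\label{eq:value}
\big|\inf\We-D^\star-\eps\Lambda_\eps\big|\le Cd\eps .
\end{equation}
Subtracting, $x-\frac12\log(1+x)-2C\le y\le x+\frac14\log(1+x)+2C$. The right inequality is the second claim. The left one implies $x\le2y+4C$, and substituting this in its logarithm gives the first claim. The last statement follows from $y=0$ and~\eqref{eq:old}.
\end{proof}

These estimates are already tight for uniform densities on cubes, which belong to the setting of~\cite{source}.

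\begin{proposition}[Sharpness]\label{prop:sharp}
Fix any $d\ge1$ and $\eps>0$.
\begin{enumerate}
\item[(i)] Neither coefficient $\frac12$ nor $\frac14$ in Theorem~\ref{thm:gap} can be decreased, whatever the value of $C$.
\item[(ii)] For every $N\ge2$ there is a target whose unique entropic minimizer has $R\ge\frac\eps{16}\min\{d,\log N\}$. For large $N$, there are such targets with $R$ arbitrarily close to $d\eps/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $N=n^d$. For the uniform law on $[0,n\sqrt\eps)^d$ we have $\Lambda_\eps=d\log n$. With all agents at the center, the gap is zero and $R\le n^2d\eps/24$. Letting $n\to\infty$ shows that $\frac12$ is sharp.

For the uniform law on $[0,\sqrt\eps)^d$ we have $\Lambda_\eps=0$. Divide this cube into $N$ equal subcubes with centers $\bc_j$, and set $\bp_j=n^2\bc_j$. Then $R\le n^4d\eps/2$. Write $\E\|\bX-\bc_J\|^2=sd\eps$. Up to a term that is the same for all assignments, the transport cost is $n^2sd\eps/2$. The subcubes achieve $s=1/(12n^2)$, while every assignment obeys the Shannon lower bound $I(\bX;J)\ge-\frac d2\log(2\pi es)$~\cite{cover}. The gap is thus at least
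\[
\frac{d\eps}2\Big(\inf_{s>0}\{n^2s-\log(2\pi es)\}-\frac1{12}\Big)\ge d\eps(\log n-1),
\]
so $\frac14$ is sharp.

(ii) Let $\bar\mu$ be uniform on $[-a,a]^d$, with $a^2<3\eps$. Then $\E e^{\bv\cdot\bX}\le e^{a^2\|\bv\|^2/6}$, and the variational formula for relative entropy gives $I(\bX;J)\ge3\E\|\bb_J\|^2/(2a^2)$. The objective in~\eqref{eq:cost} is therefore at least
\[
\tfrac12\E\|\bX\|^2+\tfrac12\E\|\bp_J-\bb_J\|^2+\tfrac12\big(3\eps/a^2-1\big)\E\|\bb_J\|^2 .
\]
Hence $\bp=\mathbf 0$ is the unique minimizer, and $R(\mathbf 0)=\sup_J\frac12\E\|\bb_J\|^2$.

Let $k=\min\{d,\lfloor\log_2N\rfloor\}$. Reserve $\lfloor N/2^k\rfloor$ agents for each sign pattern of the first $k$ coordinates. The reserved agents form a fraction $\beta\ge\frac12$ of the team. With probability $\beta$, assign $\bX$ to a random agent reserved for its pattern, and otherwise to a random unreserved agent. This gives $R(\mathbf 0)\ge ka^2/16$, and $a^2=2\eps$ yields the first claim. As $N\to\infty$ we have $D^\star\to0$ and $R(\mathbf 0)\to da^2/6$. Taking $a^2$ close to $3\eps$ yields the second.
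\end{proof}

The same estimates tell how many agents share a typical point. This bears on the truncation of small weights suggested in~\cite{source}.

\begin{proposition}[Overlap of soft cells]
If $R_\eps(\bp)\le d\eps$, the optimal weights~\eqref{eq:softmax} satisfy
\[
\big|H(J|\bX)-\E\log\max\{1,N\bar\mu(Q_{r_\eps}(\bX))\}\big|\le Cd .
\]
If moreover $\bar\mu$ has a density $\bar\rho$ with $N\eps^{d/2}\sup\bar\rho\le1$, the weights smaller than $\tau\in(0,1)$ carry total mass at most $Cd/\log(1/\tau)$.
\end{proposition}
\begin{proof}
Let the optimal assignment have transport cost $D^\star+\Delta$. By~\eqref{eq:value}, $\Delta+\eps I(\bX;J)\le\eps\Lambda_\eps+Cd\eps$. Together with~\eqref{eq:info}, this gives first $\Delta\le Cd\eps$ and then $|I(\bX;J)-\Lambda_\eps|\le Cd$. Now use $H(J|\bX)=\log N-I(\bX;J)$. Under the density bound $H(J|\bX)\le Cd$, and we apply Markov's inequality to $\log(1/\Pi_J(\bX))$.
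\end{proof}

The controller of~\cite{source} tracks stationary points, which need not be global minimizers. On the line we can treat these directly and find the exact constant. We do so by constructing a nearby target for which the given configuration is exactly optimal without regularization.

\begin{theorem}[Sharp regret on the line]\label{thm:line}
Let $d=1$ and let $\bp$ be stationary. Suppose that $\operatorname{Var}(X|J=j)\le\eps$ for every agent $j$ that shares its position with another agent. Then
\[
R(\bp)\le\eps/2 .
\]
This applies to every collision-free stationary point and to every local minimizer of $\We$. For each $N\ge2$, equality holds for some target and some such $\bp$.
\end{theorem}
\begin{proof}
Rescale so that $\eps=1$, and order the agents so that $p_1\le\dots\le p_N$. The case $N=1$ is trivial. Let $q_j$ be the average of the quantile function of $\bar\mu$ over $((j-1)/N,j/N)$. The monotone assignment is optimal for the unregularized cost, so~\eqref{eq:pyth} gives
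\begin{equation}\label{eq:lineR}
R(\bp)=\frac1{2N}\sum_j(p_j-q_j)^2 .
\end{equation}
Let $\pi_j$ be the law of $X$ given $J=j$ under~\eqref{eq:softmax}, with expectation $\E_j$. Its mean is $p_j$. If $p_j<p_{j+1}$, there is a number $c_j$ with
\begin{equation}\label{eq:ratio}
\frac{d\pi_{j+1}}{d\pi_j}(x)=e^{(p_{j+1}-p_j)(x-c_j)} .
\end{equation}
These two equivalent laws have different means, so neither is a point mass. Jensen's inequality under each of them gives $p_j<c_j<p_{j+1}$.

\emph{Step 1: the nearby target.} If agent $j$ shares its position, set $f_j\equiv p_j$. Otherwise let $c_-=c_{j-1}$ and $c_+=c_j$, with $c_0=-\infty$ and $c_N=+\infty$, and set
\[
f_j(x)=\max\{c_-,\min\{c_+,x+\tau\}\},
\]
where $\tau$ is chosen by continuity so that $\E_jf_j(X)=p_j$. We claim that
\begin{equation}\label{eq:claim}
\E_j(X-f_j(X))^2\le1\qquad\text{for all }j .
\end{equation}
Assume this for the moment, and put $\widehat X=f_J(X)$. The ranges of the $f_j$ are ordered, so the quantile function of $\widehat X$ has average $p_j$ over $((j-1)/N,j/N)$. By Jensen's inequality, $\frac1N\sum_j(p_j-q_j)^2$ is at most the squared $L^2$ distance between the quantile functions of $X$ and $\widehat X$. That squared distance is at most $\E(X-\widehat X)^2\le1$, and~\eqref{eq:lineR} gives $R\le\frac12$.

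\emph{Step 2: proof of~\eqref{eq:claim}.} For a shared position, \eqref{eq:claim} is the hypothesis. For an isolated agent, let
\[
h(x)=x-f_j(x)=\min\{x-c_-,\max\{x-c_+,-\tau\}\}.
\]
Both $h$ and $f_j$ are nondecreasing and $\E_jh=0$, so $\E_j[hf_j]\ge0$. Hence $\E_jh^2\le\E_j[Xh]$, and it suffices to show that $\E_j[Xh]\le1$.

Suppose first that $1<j<N$. Put $s_+=p_{j+1}-p_j$, $s_-=p_j-p_{j-1}$, and
\[
g_+(y)=\frac{e^{s_+y}-1}{s_+},\qquad g_-(y)=\frac{1-e^{-s_-y}}{s_-} .
\]
By~\eqref{eq:ratio} and stationarity, each of $g_+(X-c_+)$ and $g_-(X-c_-)$ has mean zero under $\pi_j$ and covariance one with $X$. With $\alpha=s_-/(s_-+s_+)$, the increasing function
\[
g(x)=\alpha g_+(x-c_+)+(1-\alpha)g_-(x-c_-)
\]
therefore satisfies $\E_jg=0$ and $\E_j[Xg]=1$.

We show that $\{x:g(x)\ge x-c_+\}$ is an upper set, meaning that it contains every point to the right of any of its points.
\begin{itemize}
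\item It contains $[c_-,c_+]$, where $g_+(x-c_+)\ge x-c_+$ and $g_-(x-c_-)\ge0\ge x-c_+$.
\item It contains $[c_+,\infty)$. There $g(x)\ge\alpha g_+(y)+(1-\alpha)g_-(y)$ with $y=x-c_+\ge0$. The right side vanishes at $y=0$, and its derivative $\alpha e^{s_+y}+(1-\alpha)e^{-s_-y}$ is at least $1$ by convexity, since $\alpha s_+=(1-\alpha)s_-$.
\item On $(-\infty,c_-]$ we have $g''=\alpha s_+(e^{s_+(x-c_+)}-e^{-s_-(x-c_-)})\le0$. The set thus meets this half-line in an interval containing $c_-$.
\end{itemize}
By reflection, $\{g(x)\le x-c_-\}$ is a lower set. Consequently
\[
\mathcal U=\{g>x-c_-\}\cup\big(\{g\ge x-c_+\}\cap\{g\ge-\tau\}\big)
\]
is an upper set. For $j=1$ we take $g=g_+(x-c_+)\ge x-c_+$, and for $j=N$ we take $g=g_-(x-c_-)\le x-c_-$. In both cases $\mathcal U=\{g\ge-\tau\}$ is again an upper set.

The formula for $h$ shows that $g\ge h$ on $\mathcal U$ and $g\le h$ off $\mathcal U$. We finish with the classical single-crossing argument~\cite{karlin}. If $x_0=\inf\mathcal U$ is finite, then $\E_j[(X-x_0)(g-h)]\ge0$. If it is not, $g-h$ has constant sign and mean zero, so it vanishes almost surely. Either way $\E_j[Xh]\le\E_j[Xg]=1$.

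\emph{Step 3: local minimizers and equality.} A local minimizer is stationary by~\eqref{eq:pyth}. If $p_j=p_k$ with $j\ne k$, then~\eqref{eq:softmax} and the mass constraints give $\Pi_j=\Pi_k$. Let $\zeta$ be bounded with $\E_j\zeta=0$. Multiply these two weights by $1\pm t\zeta$, and move the two agents by $\pm t\,\E_j[X\zeta]$. The objective in~\eqref{eq:cost} changes by
\[
\frac{t^2}N\big(\E_j\zeta^2-(\E_j[X\zeta])^2\big)+O(t^4).
\]
This must be nonnegative for small $t$. Letting $\zeta$ approach $X-p_j$ in $L^2(\pi_j)$ gives $\operatorname{Var}(X|J=j)\le1$.

Finally, let $\bar\mu$ be uniform on $N$ points, with variance $1$. The configuration collapsed at the mean satisfies the hypotheses, and $R=\frac12$ because $D^\star=0$.
\end{proof}

Since $\frac12<\log2$, this improves on $\eps\log N$ for every $N\ge2$. By Proposition~\ref{prop:sharp}(ii), no smaller constant works for all $N$, even for global minimizers and uniform densities.

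\begin{corollary}[Tracking guarantee]
Let $d=1$, and start the controller of~\cite[Theorem~1]{source}, under its assumptions, with zero tracking errors and distinct positions. As long as its matrix $\mathbf M^\eps$ remains invertible, the regret with respect to the current target is at most $\eps/2$.
\end{corollary}
\begin{proof}
The tracking errors obey linear homogeneous equations~\cite{source}, so $\bp(t)$ remains stationary. The matrix $\mathbf M^\eps$ is the Jacobian of the first-order conditions in the gauge $\phi_N=0$, so their solution is locally unique. If $p_j=p_k$ at some time, then also $\phi_j=\phi_k$. Exchanging the two agents and resetting the gauge gives a solution through the same point, so the agents coincide at all nearby times. The set of their collision times is thus open and closed, and it excludes the initial time. It is therefore empty, and Theorem~\ref{thm:line} applies.
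\end{proof}

Equality of the masses cannot be dropped. For prescribed unequal masses, we use the same definitions with the corresponding law of $J$.

\begin{proposition}[Unequal masses]
Let $n\ge6$ be even. Give one agent mass $\frac12$, and $n$ agents mass $\frac1{2n}$ each. There are $\eps>0$ and a finitely supported target on the line such that every global minimizer of $\We$ has $R\ge\frac\eps4\log n$.
\end{proposition}
\begin{proof}
Let $\eps\log n\le1$. Put mass $\frac14$ at each of $-a-1$ and $-a+1$. Spread the remaining half uniformly over $n$ equally spaced points with mean $0$ and variance $1+\eps\log n$.

If $i$ light agents precede the heavy one, the monotone assignment gives the heavy agent the quantile interval $(\frac i{2n},\frac i{2n}+\frac12)$, and gives each light agent mass from a single atom. Let $v_i$ be the conditional variance on that interval. Then $\Wz\ge v_i/4$, with an excess equal to half the weighted squared distance from the barycenters. We have $v_0=1$ and $v_n=1+\eps\log n$, and we fix $a$ so large that all other $v_i$ exceed $2$. Thus $D^\star=\frac14$, and $R\ge\frac\eps4\log n$ unless $i=0$.

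The monotone assignment with $i=n$, sharing each left atom equally among its agents, shows that
\begin{equation}\label{eq:unequal}
\inf\We\le\tfrac14+\eps\big(\tfrac14\log n+\tfrac32\log2\big).
\end{equation}
Suppose that minimizers with $i=0$ exist along a sequence $\eps\to0$. By~\eqref{eq:unequal}, their positions converge to the limiting barycenters for $i=0$, which are distinct. Their assignments are matrices of fixed size, and every limit point is optimal for the limiting unregularized problem. They therefore converge to the monotone assignment, in which $J$ is a function of $X$. Hence $I(X;J)\to H(J)=\frac12\log n+\log2$, and the optimal cost is at least $\frac14+\eps(\frac12\log n+\log2-o(1))$. Since $n>4$, this contradicts~\eqref{eq:unequal}.
\end{proof}

\begin{remark}
The universal constant in Theorem~\ref{thm:gap} has not been optimized, and the value given by the proof is large. For $d\ge2$, Corollary~\ref{cor:regret} settles the dependence on $N$ and $d$, but $\eps\log N$ remains the smaller number for teams of practical size. In these dimensions, we control the regret of a stationary point only through its entropic suboptimality $R_\eps$.
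\end{remark}

\section{Numerical Comparison}
We ran no new simulations. Table~\ref{tab} compares our bound with the values reported in~\cite[Table~I]{source} for $N=5$ agents and a one-dimensional Gaussian target of variance $9$, for which $D^\star\approx0.46$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\eps$ & $0.1$ & $3$ & $4$ & $15$\\
\hline
Reported $\Wz$ & $0.46$ & $0.65$ & $0.91$ & $4.5$\\
Regret $R$ & $0.00$ & $0.19$ & $0.45$ & $4.04$\\
$\eps/2$ & $0.05$ & $1.50$ & $2.00$ & $7.50$\\
$\eps\log N$ & $0.16$ & $4.83$ & $6.44$ & $24.14$\\
\hline
\end{tabular}
\caption{Regret computed from the data of~\cite{source}, and the two bounds.}
\label{tab}
\end{table}

All values are consistent with Theorem~\ref{thm:line}. At $\eps=0.1$, the reported gap equals $\eps\log N$ to two decimals, although the regret vanishes to the same precision. This agrees with the constant term of Theorem~\ref{thm:gap}: every lattice cell has mass below $1/N$, so $\Lambda_\eps=\log N$. Just above the collapse threshold $\eps=9$, the collapsed configuration is a local minimizer~\cite[Proposition~2]{source} with regret $4.04$. Our bound there is about $4.5$, whereas $\eps\log N\approx14.5$.

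\section{Conclusion}
For agents of equal mass, entropic regularization shifts the coverage cost of all good configurations by nearly the same amount. The worst-case regret of a global minimizer is therefore of order $\eps\min\{d,\log N\}$, and $\eps$ can be chosen from the tolerated loss and the dimension alone. On the line, the sharp bound $\eps/2$ also covers local minimizers and collision-free stationary points. Two questions remain open: whether global minimizers satisfy $R\le d\eps/2$ in every dimension, and whether stable equilibria in higher dimensions are always exact unregularized equilibria of a nearby target.

\end{document}
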